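# Statistical limits of sketching algorithms: least squares without oversampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketching replaces a regression dataset with $p$ covariates by $k$ random linear combinations of its rows. The sketch can be used alone, combined with exact summary statistics, or used to guide further passes through the data. We ask how accurate any algorithm can be when it is given a sketch and $r$ passes. The best known methods reduce the squared error by a factor $p/k$ per pass, so they stall as $k$ approaches $p$. We show that they are optimal, in a finite sample sense and to within one pass, among algorithms that ignore the parametrisation of the model. Our main result is that they are not optimal in general. We construct an algorithm whose rate is strictly better at every ratio $p/k$ and stays below 0.943 as the ratio tends to one. With a square Gaussian sketch it needs $O\{\log(p/\epsilon)\}$ passes, where every parametrisation invariant method needs at least order $\sqrt p$. Lower bounds for all data oblivious sketches and all estimators then determine the optimal number of passes, up to a constant factor, for every $k$. We also find the asymptotically minimax combination of complete and partial sketching.

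## 1 Introduction

Sketching lowers the cost of a large regression by compressing the observations with a random linear map (Woodruff, 2014). The compressed dataset gives a quick approximate fit. If more accuracy is needed, it can guide a few further passes through the source data. This paper concerns the best accuracy that can be obtained from these two resources.

Let $y$ be a response vector of length $n$, let $X$ be an $n\times p$ matrix of rank $p$, and let $\beta_F$ be the least squares coefficients. A $k\times n$ random matrix $S$ produces $\tilde y=Sy$ and $\tilde X=SX$. The complete and partial sketching estimators are
$$
\beta_S=(\tilde X^T\tilde X)^{-1}\tilde X^T\tilde y,\qquad \beta_P=(\tilde X^T\tilde X)^{-1}X^Ty .
$$
Ahfock, Astle and Richardson (2021) compared these estimators under the Gaussian sketch. The first is better when the signal to noise ratio is high and the second when it is low. They also studied a weighted average and a one-step gradient correction, which can help or harm depending on $k/p$. Their comparison leaves open what the best use of a sketch is.

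For repeated corrections the accepted answer is to precondition with $\tilde X^T\tilde X$. The squared error then falls by a factor $p/k$ per pass, and this rate is optimal among preconditioned first order methods (Lacotte and Pilanci, 2020). The need for oversampling appears unavoidable, because a sketch with $k\approx p$ badly distorts the column space of $X$.

We show that oversampling is unnecessary. Theorem 4 gives an algorithm that converges geometrically, at a rate bounded away from one, however close $k$ is to $p$. It uses the same sketch and the same passes as existing methods. It differs in treating the covariates asymmetrically, which Theorem 2 shows to be essential. Together with our lower bounds, this shows that the number of passes needed for relative error $\epsilon\le 1/p$ is, up to constant factors and one pass,
$$
\min\left\{p,\ (p-k)_+ +\frac{\log(1/\epsilon)}{\log(2+k/p)}\right\}.
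$$

Section 2 defines the model and reviews earlier work. Section 3 treats single pass estimators, Section 4 gives the limits of iterative sketching, and Section 5 presents the new algorithm. Proofs are in the supplementary information.

## 2 Background and related work

### 2.1 Preliminaries

Put $A=[X,y]$, $d=p+1$ and $\Gamma=A^TA$. Write $RSS(\beta)=\|y-X\beta\|^2$, $RSS_F=RSS(\beta_F)$ and $R_F^2=1-RSS_F/y^Ty$. We measure error by the avoidable fraction of the residual sum of squares,
$$
\Delta(\beta)=1-\frac{RSS_F}{RSS(\beta)}=\frac{\|X(\beta-\beta_F)\|^2}{RSS(\beta)},
$$
with $\Delta(\beta_F)=0$. The dataset is fixed, so all probabilities refer to the algorithm. The Gaussian sketch has independent $N(0,1/k)$ entries.

**Definition 1.** A *$(k,r)$ algorithm* draws a $k\times n$ matrix $S$ from any distribution that does not depend on the data, and observes $S$ and $SA$. It then makes $r$ passes. In each pass it chooses $v\in\mathbb R^d$, using everything seen so far, and observes $\Gamma v$. Finally it reports an estimate $\hat\beta$. Its choices may be randomised, and its computation is unrestricted.

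A pass costs $O(nd)$ operations. With $v=(-\beta^T,1)^T$ it returns the gradient and the value of $RSS$ at $\beta$. Partial sketching makes one pass at $\beta=0$, and the one-step estimator makes one pass at $\beta_S$. Methods that draw a fresh sketch at each iteration are included by letting $k$ be the total number of rows.

### 2.2 Existing bounds

Preconditioning by a sketch goes back to Rokhlin and Tygert (2008) and Avron et al. (2010). Pilanci and Wainwright (2016) introduced the iterative Hessian sketch. Ozaslan et al. (2019) obtained the rate $p/k$ with momentum, and Lacotte and Pilanci (2020) proved its asymptotic optimality among first order methods preconditioned by $\tilde X^T\tilde X$.

Lower bounds are known for each resource separately. Without passes, Sridhar et al. (2020) treat arbitrary estimators based on a Gaussian sketch, and Epperly and Webber (2026) find the minimax sketch for $\beta_S$. Without a sketch, Braverman et al. (2020) and Dereziński et al. (2026) bound the number of matrix-vector products. We know of no earlier bound that covers all algorithms with both resources.

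Several of our tools are borrowed. Conditioning a Wishart matrix on adaptive products follows Braverman et al. (2020), and exact laws for conjugate gradients on Wishart systems appear in Deift and Trogdon (2021). James and Stein (1961) showed that reweighting a triangular factor improves on the sample covariance matrix. Accelerating an iteration by a conformal map is classical (Niethammer and Varga, 1983). Our determinant bound uses the duality for characteristic polynomials of Brézin and Hikami (2001). Second moments of determinants are used for a related purpose by Bordenave et al. (2022).

## 3 Single pass sketching

Suppose that $X^Ty$ and $y^Ty$ are recorded while the sketch is formed. The part of $X^TX$ explained by $y$ is then known exactly, and only the remainder needs to be sketched. Put $c=X^Ty/y^Ty$ and $\tilde X_\perp=\tilde X-\tilde yc^T$, and define
$$
\beta_R=\left\{\frac{k^2}{(k-p)^2}\,\tilde X_\perp^T\tilde X_\perp+(y^Ty)\,cc^T\right\}^{-1}X^Ty .
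$$

**Theorem 1.** *Let $2\le p<k$ and $B\sim\mathrm{Beta}\{(p-1)/2,(k-p+2)/2\}$.*

*(i) Fix $R^2\in(0,1)$ and $\delta>0$, and let $n$ be large enough. For every $\epsilon$ and every algorithm that uses only a data oblivious sketch, $X^Ty$ and $y^Ty$, there is a dataset with $R_F^2=R^2$ on which*
$$
P\{\Delta(\hat\beta)\le\epsilon\}\le P(R^2B\le\epsilon)+\delta .
$$

*(ii) Under the Gaussian sketch, $\Delta(\beta_R)\le R_F^2\,[B+O_P\{1/(k-p)\}]$, uniformly over datasets with $0<R_F^2<1$.*

When $p$ and $k-p$ are large, the minimax error is therefore $R_F^2\,p/k$ to first order. One estimator attains it at every signal to noise ratio, so there is no need to choose between complete and partial sketching.

## 4 Iterative sketching

### 4.1 Equivariant algorithms

Call an algorithm *equivariant* if it uses $S$ only through $SA$ and respects reparametrisation. That is, for invertible $M$ and any vector $b$, its output on $[XM,\,y+Xb]$ has the law of $M^{-1}(\hat\beta+b)$. The methods of Section 2.2 are equivariant when started from $\beta_S$.

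For $k\ge p$ and $r<p$, define a product of independent variables
$$
\Pi(k,r)=B_0B_1\cdots B_r,\qquad B_j\sim\mathrm{Beta}\left(\frac{p-j}2,\ \frac{k-p+1+2j}2\right).
$$

**Theorem 2.** *Use the Gaussian sketch, with $k\ge p>r$ and $RSS_F>0$.*

*(i) Every equivariant $(k,r)$ algorithm satisfies $P\{\Delta(\hat\beta)\le\epsilon\}\le P\{\Pi(k,r)\le\epsilon\}$ for all $\epsilon$.*

*(ii) Let $\beta_r$ be the $r$th iterate of conjugate gradients, started at $\beta_S$ and preconditioned by $\tilde X^T\tilde X$. Then $\Delta(\beta_r)$ has the law of $\Pi(k,r)$.*

The iterate $\beta_r$ takes $r+1$ passes. Conjugate gradients is thus optimal among equivariant algorithms to within one pass, for every increasing loss function.

If $p/k\to\gamma$ with $r$ fixed, then $\Pi(k,r)\to\gamma^{r+1}$, which is the known rate. If $k=p$, then $E(1-\Pi)\le\sum_jE(1-B_j)\le(r+1)^2/p$. An equivariant algorithm then needs at least order $\sqrt p$ passes even to reach $\Delta\le1/2$.

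### 4.2 Arbitrary algorithms

Dropping equivariance and changing the sketch can together be worth at most $p$ extra rows.

**Theorem 3.** *Fix $k$, $p$ and $\delta>0$, and let $n$ be large enough.*

*(i) For every $(k,r)$ algorithm with $r<p$ and every $\epsilon$, there is a dataset on which*
$$
P\{\Delta(\hat\beta)\le\epsilon\}\le P\{\Pi(k+p,r)\le\epsilon\}+\delta .
$$

*(ii) Suppose each pass may compute several products $\Gamma v$, at most $m<p$ in total. Then (i) holds with $\Pi(k+p,r)$ replaced by a product of $r+1$ independent $\mathrm{Beta}\{(p-m)/2,(k+1+2m)/2\}$ variables.*

*(iii) If $k+r<p$, then every $(k,r)$ algorithm has $\Delta(\hat\beta)=1$ almost surely on some dataset.*

For $p/k\to\gamma$, no algorithm has a rate below $\gamma/(1+\gamma)$. By (ii), this remains true if the passes compute $o(p)$ products in total. The bound does not deteriorate as $\gamma\to1$, and we now show that this reflects what is achievable.

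## 5 Sketching without oversampling

### 5.1 Construction

Take the QR decomposition $\sqrt k\tilde X=QT$, where $T$ has positive diagonal. Put
$$
H=T^{-T}X^TXT^{-1},\qquad x=T(\beta_F-\beta_S).
$$
Then $\|X(\beta_S+T^{-1}u-\beta_F)\|^2=(u-x)^TH(u-x)$. One pass gives $Hx$, and each later pass gives a product with $H$.

In these coordinates the $i$th covariate has been estimated with about $k-i$ degrees of freedom. Conjugate gradients ignores this and is held back by the last few coordinates. We instead follow a path of ridge corrections whose penalty varies as a power of the degrees of freedom.

Fix a small $\eta>0$ and suppose $k-p\ge2/\eta$. Define
$$
m_0=k,\qquad m_a=\max(k-p,\lceil e^{-\eta}m_{a-1}\rceil),
$$
stopping at $m_J=k-p$, and set $m_{J+1}=0$. Split the coordinates into consecutive blocks of sizes $p_a=m_{a-1}-m_a$, and put $n_a=m_{a-1}-m_{a+1}$. For complex $\alpha$ let
$$
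t_a=(m_a/k)^\alpha,\qquad g_a=\frac{t_a^{-1}-t_{a-1}^{-1}}{p_a},\qquad b_a(\alpha)=\frac1{g_a}-\sum_{c=a}^Jn_ct_c. \tag{1}
$$
At $\alpha=1$ we have $1/g_a=m_{a-1}m_a/k$ and the sum telescopes to the same value, so $b_a(1)=0$. At $\alpha=0$ we have $g_a=0$, so $b_a$ is infinite.

Let $D$ be diagonal with entry $b_a$ on block $a$, and consider
$$
u=(H+D^{-1})^{-1}Hx. \tag{2}
$$
This equals $0$ at $\alpha=1$ and the exact correction $x$ at $\alpha=0$. Each Taylor coefficient of $u$ about $\alpha=1$ costs one pass. The algorithm uses these coefficients to extrapolate to $\alpha=0$.

The extrapolation takes place in a domain $\Omega$. For $\gamma\in(0,1]$ put $\Lambda=-\log(1-\gamma)$ and
$$
\Omega=\begin{cases}\{\alpha:\ |\alpha-1/2|^2<1/\Lambda+1/12\},&\Lambda\le3,\\ \{\alpha:\ \sqrt2\,|\alpha|<\operatorname{Re}\alpha+1/2\},&\Lambda>3.\end{cases}
$$
The second set is an ellipse with foci $0$ and $1$. Let $\varphi$ be the conformal map of the unit disc onto $\Omega$ with $\varphi(0)=1$ and $\varphi'(0)<0$. Define $\rho(\gamma)$ by $\varphi\{\rho(\gamma)^{1/2}\}=0$. Section D.1 shows that
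$$
\rho(\gamma)=\begin{cases}1-\left(\dfrac{6-\Lambda}{6+2\Lambda}\right)^2,&\Lambda\le3,\\[2mm] 0.9424\ldots,&\Lambda>3,\end{cases}\qquad\text{and}\qquad \rho(\gamma)<\gamma. \tag{3}
$$

Given a target rate $\rho\in(\rho(\gamma),1)$, set $\alpha(z)=\varphi[z\{\rho(\gamma)/\rho\}^{1/2}]$. Expand the corresponding diagonal matrix as $D(z)=\sum_{j\ge1}D_jz^j$. The matrices $D_j$ are real and do not depend on the data.

**Algorithm 1 (iterative sketch with graded weights).**

1. Compute $T$ and $\beta_S$ from the sketch.
2. Make one pass to obtain $f_0=Hx=T^{-T}X^T(y-X\beta_S)$.
3. For $j=1,\dots,r-1$, set $u_j=\sum_{i=0}^{j-1}D_{j-i}f_i$ and make one pass to obtain $f_j=-Hu_j$.
4. Output $\hat\beta=\beta_S+T^{-1}u$, where $u$ minimises $(u-x)^TH(u-x)$ over the span of $u_1,\dots,u_{r-1}$.

Step 4 needs only the stored vectors. After the decomposition, the work outside the passes is $O(rp^2+r^2p+r^3)$.

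### 5.2 Convergence

**Theorem 4.** *Fix $\gamma\in(0,1]$ and $\rho\in(\rho(\gamma),1)$. There are constants $\eta$ and $C$ such that the following holds whenever $p\le\gamma k$ and $k-p\ge C$. For every dataset, every $r\ge1$ and every $\epsilon\in(0,1]$, Algorithm 1 with the Gaussian sketch satisfies*
$$
P\left\{\|X(\hat\beta-\beta_F)\|^2>\epsilon\,RSS_F\right\}\le C\left(\frac k{k-p}\right)^C\frac{\rho^r}{\epsilon}.
$$

For $\gamma<1$ the prefactor is bounded in $p$, so (3) shows that the rate $\gamma$ is beaten at every oversampling ratio. For $\gamma=1$ the theorem gives $O\{\log(p/\epsilon)\}$ passes when $C\le k-p\le p$.

Smaller sketches, including $k=p$, are handled by eliminating $p_0=\min\{p,(p-k+C)_+\}$ covariates exactly. Indeed, $p_0$ passes give the corresponding columns of $\Gamma$, and hence the regression of all other columns of $A$ on these covariates. The residuals form a dataset with $p-p_0$ covariates. Its sketch is computable from $SA$, and each of its passes costs one pass on $A$. Any estimate for it lifts to an estimate for $A$ with the same error.

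The result cannot be explained by a better subspace embedding. Suppose a matrix $\hat\Sigma$ computed from the sketch satisfies $\hat\Sigma\preceq X^TX\preceq\kappa\hat\Sigma$. Using $\hat\Sigma$ to regress the first covariate on the others inflates the residual sum of squares by at most $\kappa$. The argument of Section B then forces $\kappa$ to be at least of order $k/(k-p+2)$ on some dataset, with constant probability.

### 5.3 Optimal number of passes

Let $r^*(k,p,\epsilon)$ be the least $r$ such that, for every $n$, some $(k,r)$ algorithm has $P\{\Delta(\hat\beta)\le\epsilon\}\ge2/3$ on all datasets.

**Theorem 5.** *For all $p\ge8$, $k\ge1$ and $0<\epsilon\le1/p$,*
$$
1+r^*(k,p,\epsilon)\asymp\min\left\{p,\ 1+(p-k)_++\frac{\log(1/\epsilon)}{\log(2+k/p)}\right\},
$$
*with absolute constants.*

Below $k=p$, each missing row costs a pass. Between $k=p$ and $k=2p$, extra rows change the number of passes only by a constant factor. Beyond that, conjugate gradients is optimal in order.

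## 6 Discussion

The rate $p/k$ is a limit on equivariant algorithms and not on the information in a sketch. Near $k=p$ the two differ exponentially: order $\sqrt p$ passes against order $\log p$ for inverse polynomial error. The improvement uses only an arbitrary ordering of the covariates.

The upper bounds are proved for the Gaussian sketch. The error of Algorithm 1 is an almost everywhere continuous function of the whitened sketch. The central limit theorem of Ahfock et al. (2021) therefore extends Theorem 4 to the Hadamard and Clarkson-Woodruff sketches in the limit $n\to\infty$, when $k$ and $p$ are fixed and the largest leverage score tends to zero.

We have not determined the exact optimal rate, which lies between $\gamma/(1+\gamma)$ and $\rho(\gamma)$. The gain in (3) is small unless $k$ is close to $p$, and the constant $C$ has not been optimised. The analysis assumes exact arithmetic, and we have not studied numerical stability.

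# Supplementary Information

## A Preliminary lemmas

Write $W_d(\nu,\Psi)$ for the Wishart law. We use three standard facts (Eaton, 2007).

- If $K\sim W_d(\nu,I)$ is partitioned with $K_{22}$ of order $d_2$, then $K_{11\cdot2}=K_{11}-K_{12}K_{22}^{-1}K_{21}$ is Wishart with $\nu-d_2$ degrees of freedom. The matrix $K_{22}^{-1/2}K_{21}$ is standard normal. These two matrices and $K_{22}$ are independent.
- For such $K$ and fixed $a$, $a^TK^{-1}a\sim\|a\|^2/\chi^2_{\nu-d+1}$.
- If $K\sim W_d(\nu,\Psi)$ and the $k$ rows of $G$ are independent $N(0,K^{-1})$, then $K\mid G\sim W_d\{\nu+k,(\Psi^{-1}+G^TG)^{-1}\}$.

We also use the inequality of Anderson (1955): shifting a centred Gaussian vector cannot increase the probability of a centred ellipsoid.

**Lemma 1.** *Fix $k$, $p$ and $\delta>0$, and let $n$ be large enough. Let $A=U\Gamma^{1/2}$, where $U$ is a uniformly random $n\times d$ matrix with orthonormal columns. Every algorithm can be imitated by one that sees $k$ independent $N(0,\Gamma)$ vectors in place of $(S,SA)$ and chooses its passes by the same rule. The two output laws are within $\delta$ in total variation, for every positive definite $\Gamma$.*

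*Proof.* Write $S=LS_0$, where $S_0$ has $k$ orthonormal rows. The matrix $\sqrt nS_0U$ is independent of $S$. It converges in total variation to a standard normal matrix as $n\to\infty$ (Diaconis et al., 1992). Given Gaussian rows $G$, draw $S$ and run the algorithm on $(S,LG/\sqrt n)$. ∎

**Lemma 2.** *Let $\nu\ge d$ and $\ell\neq0$. Let $\Gamma^{-1}\sim W_d(\nu,\Psi)$, conditioned on $\ell^T\Gamma^{-1}\ell=E_0$. Choose linearly independent vectors $v_1,v_2,\dots$, each using the earlier products $\Gamma v_i$, and put*
$$
E_j=E_0-\max_{v\in\mathrm{span}(v_1,\dots,v_j)}\frac{(\ell^Tv)^2}{v^T\Gamma v}.
$$
*For $j\le d-2$, given the first $j$ products, $E_{j+1}/E_j$ is stochastically at least*
$$
\mathrm{Beta}\left(\frac{d-1-j}2,\ \frac{\nu-d+1+2j}2\right).
$$
*Equality holds if $v_{j+1}$ is the conditional mean of $\Gamma^{-1}\ell$.*

Note that $E_j$ is the squared distance, in the inner product given by $\Gamma$, from $\Gamma^{-1}\ell$ to the span.

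*Proof.* Put $K=\Gamma^{-1}$ and first take $j=0$. Choose coordinates with $\Psi=I$ and $\ell=e_1$, rescaling $E_0$ if necessary. Then $K_{11}=E_0$ and $K_{21}=E_0^{1/2}\xi$ with $\xi$ standard normal. Independently, $K_{22\cdot1}\sim W_{d-1}(\nu-1,I)$.

If $\ell^Tv_1=0$, the ratio is one. Otherwise scale so that $v_1=(1,u^T)^T$. Then
$$
E_0\,v_1^T\Gamma v_1=1+(E_0^{1/2}u-\xi)^TK_{22\cdot1}^{-1}(E_0^{1/2}u-\xi).
$$
Hence $E_1/E_0=N/(N+\chi^2_{\nu-d+1})$, where $N=\|E_0^{1/2}u-\xi\|^2$ is independent of the chi-squared variable. By Anderson's inequality, $N$ is stochastically smallest at $u=0$, where it is $\chi^2_{d-1}$. The choice $u=0$ is the direction of the mean of $K\ell$.

It remains to show that one product leaves a problem of the same form with parameters $(d-1,\nu+1)$. Now choose coordinates with $\Psi=I$ and $v_1=e_1$, and ignore the conditioning for the moment. Observing $\Gamma e_1$ is equivalent to observing $K_{11\cdot2}$ and $t=K_{22}^{-1}K_{21}$. Given $K_{22}$, the vector $t$ is $N(0,K_{22}^{-1})$, and $K_{11\cdot2}$ is independent of both. So $K_{22}$ is conditionally $W_{d-1}\{\nu+1,(I+tt^T)^{-1}\}$.

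The $\Gamma$-orthogonal complement of $e_1$ is the known subspace $\{(t^Tw,w^T)^T\}$, and later vectors may be projected onto it. There $\Gamma$ acts as $K_{22}^{-1}$ and $\ell$ acts as $\ell'=\ell_2+t\ell_1$. Finally,
$$
\ell^TK\ell=\ell_1^2K_{11\cdot2}+\ell'^TK_{22}\ell'.
$$
Conditioning on $E_0$ therefore amounts to conditioning on $\ell'^TK_{22}\ell'=E_1$. The densities are continuous, so this holds for every $E_0$. Induction completes the proof. ∎

In our applications $\ell=e_d$, so that $E_0=1/RSS_F$. Treat the output of an algorithm as a final vector $v_{r+1}=(-\hat\beta^T,1)^T$. Any vector in the span of earlier ones can be replaced by a new one. Then
$$
\Delta(\hat\beta)=1-\frac{(\ell^Tv_{r+1})^2}{E_0\,v_{r+1}^T\Gamma v_{r+1}}\ \ge\ \frac{E_{r+1}}{E_0}. \tag{S.1}
$$

## B Proof of Theorem 1 (single pass sketching)

Rescale and reparametrise so that $y^Ty=1$ and $c=e_1$. Put $X_\perp=X-yc^T=[x_1,X_2]$, which is orthogonal to $y$. Let $\theta$ and $\psi$ be the coefficients and residual sum of squares from regressing $x_1$ on $X_2$.

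For $\beta=t(1,-\hat\theta^T)^T$, put $F=\|X_2(\hat\theta-\theta)\|^2/\psi$ and $\psi_1=\psi(1+F)$. Then
$$
RSS(\beta)=(1-t)^2+t^2\psi_1=\frac{\psi_1}{1+\psi_1}+(1+\psi_1)\left(t-\frac1{1+\psi_1}\right)^2 .
$$
In particular $R_F^2=1/(1+\psi)$, and
$$
0\le\Delta(\beta)-\frac{R_F^2F}{1+F}\le\frac{(1+\psi_1)^2}{\psi_1}\left(t-\frac1{1+\psi_1}\right)^2. \tag{S.2}
$$
An estimate with first coordinate zero has $\Delta\ge R_F^2$ and can be treated as having $F=\infty$.

(i) Fix $\psi$, take $X_2^TX_2=I$, and draw $\theta\sim N(0,s^2I)$. The statistics $X^Ty$ and $y^Ty$ are constant under this prior. By Lemma 1 we may suppose that the rows are Gaussian. The posterior of $\theta$ is then normal with covariance $\psi(G^TG+\psi s^{-2}I)^{-1}$, where $G$ is a $k\times(p-1)$ standard normal matrix.

By Anderson's inequality the posterior mean makes $F$ stochastically smallest. As $s\to\infty$ the law of $F$ for this choice tends to that of $\chi^2_{p-1}/\chi^2_{k-p+2}$, so $F/(1+F)$ tends in law to $B$. By (S.2) the claimed bound holds on average over the prior, and hence for some dataset.

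(ii) By the Sherman-Morrison formula, $\beta_R$ has the form above. Its $\hat\theta$ is the sketched least squares estimate of $\theta$, and $t=1/(1+V\psi_1)$. Here $V\psi_1$ is $k^2/(k-p)^2$ times the sketched residual sum of squares. So $F/(1+F)=B$ and
$$
V=\frac{k\,\chi^2_{k-p+1}(1-B)}{(k-p)^2}=1+O_P\{(k-p)^{-1/2}\}.
$$
The right side of (S.2) equals $\psi_1(1-V)^2/(1+V\psi_1)^2$, which is at most $R_F^2(1-V)^2/\min(1,V)^2$. ∎

## C Proofs of Theorems 2 and 3 (iterative sketching)

**Theorem 2.** Let $\sqrt k\tilde X=QT$, and let $O$ be an independent uniform orthogonal matrix of order $p$. By equivariance we may run the algorithm on $[XT^{-1}O,\ y-X\beta_S]$.

Put $\sigma^2=RSS_F$. The vector $\sqrt kS(y-X\beta_F)$ equals $\sigma\zeta$, with $\zeta$ standard normal and independent of $\tilde X$. Multiplied by $\sqrt k$, the new sketch is $[QO,\ \sigma(I-QQ^T)\zeta]$. The new least squares coefficients are $\sigma\xi$, where $\xi=-O^TQ^T\zeta$. The inverse Gram matrix of the new covariates is $W\sim W_p(k,I)$.

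The new sketch, $\xi$ and $W$ are independent, and $\xi$ is standard normal. The new $\Gamma$ satisfies
$$
\Gamma^{-1}=\begin{pmatrix}W+\xi\xi^T&-\xi/\sigma\\-\xi^T/\sigma&1/\sigma^2\end{pmatrix}.
$$
This is $W_d(k+1,I)$ conditioned on its last diagonal entry. Lemma 2 with $\nu=k+1$, together with (S.1), gives (i).

For (ii), always choose $v_{j+1}$ to be the conditional mean of $\Gamma^{-1}\ell$. Then $E_{r+1}/E_0\sim\Pi(k,r)$. The conditional law of $\Gamma$ is invariant under orthogonal maps that fix $\ell$ and all earlier $v_i$ and $\Gamma v_i$. So $v_{j+1}$ lies in the span of these vectors.

By induction, $v_1,\dots,v_{r+1}$ span the same space as $\ell,\Gamma\ell,\dots,\Gamma^r\ell$. The vectors in this space with last coordinate one correspond to the affine Krylov space over which $\beta_r$ minimises $RSS$. Thus $\Delta(\beta_r)=E_{r+1}/E_0$. ∎

**Theorem 3.** (i) Draw $\Gamma^{-1}\sim W_d(d,I)$ and apply Lemma 1. After $k$ Gaussian rows, the posterior is Wishart with $\nu=k+p+1$. Reveal $E_0$ to the algorithm, and apply Lemma 2 and (S.1). The bound holds on average over the prior, and hence for some dataset.

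(ii) At the start of a pass, let $v_*$ be the $\Gamma$-orthogonal projection of $\Gamma^{-1}\ell$ onto the span of the earlier vectors. The vector $\ell-\Gamma v_*$ is known. Change the basis of the new vectors so that all but the last are orthogonal to it. These leave $v_*$, and hence $E_j$, unchanged.

Each pass, and the output, therefore contributes at most one beta factor. Its index $j$ is at most $m$, and the factors decrease stochastically in $j$.

(iii) Let $A$ consist of a $p\times d$ standard normal matrix followed by zero rows. Almost surely $X$ has rank $p$ and $RSS_F=0$. Reveal $k$ orthonormal combinations of the nonzero rows that determine $SA$. Then $\Gamma$ is a known matrix plus $G^TG$, where $G$ is a $(p-k)\times d$ standard normal matrix independent of what has been revealed.

For fixed $v\ne0$, $Gv\neq0$ almost surely. Given $Gv$ and $G^TGv$, the remaining block of $G$ is standard normal with one row and one column fewer. Since $r+1\le p-k$, induction shows that $G$ is injective on the span of $v_1,\dots,v_{r+1}$. Hence $RSS(\hat\beta)>0$ almost surely, and Fubini's theorem gives the dataset. ∎

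## D Proof of Theorem 4 (sketching without oversampling)

The vector (2) is meromorphic in $z$, and we have no control over its poles. We remove them by multiplying by a determinant. We then bound the second moment of the product on the unit circle and truncate its Taylor series.

Constants $C$ depend only on $\gamma$ and $\rho$. Put $\tau_a=\log(k/m_a)$, so that $\tau_J=\log\{k/(k-p)\}\le\Lambda$. The definition of $m_a$ gives $\tau_a-\tau_{a-1}\le\eta$. For $a<J$ it also gives $\tau_a-\tau_{a-1}\ge\eta-1/(k-p)\ge\eta/2$. Hence $J\le1+2\tau_J/\eta$.

### D.1 The rate

Map $\Omega$ conformally onto the unit disc so that $0$ and $1$ go to $\mp w$. Then $\rho(\gamma)=4w^2/(1+w^2)^2$.

For the disc, $w^2=1/(4/\Lambda+1/3)$, which gives the first line of (3). The inequality $\rho(\gamma)<\gamma$ is then equivalent to
$$
\Lambda/2+\log(1-\Lambda/6)-\log(1+\Lambda/3)>0 .
$$
The left side vanishes at zero. Its derivative is $1/2-9/\{(6-\Lambda)(3+\Lambda)\}$, which is positive on $(0,3)$.

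The ellipse has axis ratio $\sqrt2$. Schwarz's formula for its conformal map (Nehari, 1952, Chapter VI) gives
$$
w=\frac{\sum_{j\in\mathbb Z}q^{(j+1/2)^2}}{\sum_{j\in\mathbb Z}q^{j^2}}=0.78304\ldots,\qquad q=(\sqrt2-1)^4 .
$$
So $\rho(\gamma)=0.9424\ldots$, which is less than $1-e^{-3}<\gamma$.

### D.2 The whitened problem

As in Section C, $x\sim N(0,RSS_FI)$ independently of $T$. Bartlett's decomposition gives $H^{-1}=L^TL$ with $L$ lower triangular. The blocks of $L$ below the diagonal are standard normal, $L_{aa}L_{aa}^T\sim W_{p_a}(m_{a-1},I)$, and all blocks are independent.

Let $Z$ have row blocks of sizes $n_1,\dots,n_J$ and column blocks of sizes $p_1,\dots,p_J$. Block $(c,a)$ is standard normal if $c\ge a$ and zero otherwise. Column block $a$ then has $m_{a-1}+m_a-m_J$ nonzero rows, and $Z$ has $h\le2k$ rows in all.

Apply Gram-Schmidt to the column blocks of $Z$ from last to first. This gives $Z^TZ=L'^TL'$ with $L'$ block lower triangular. Its blocks are independent, and those below the diagonal are standard normal. The blocks after $a$ remove $m_a-m_J$ dimensions, so $L_{aa}'^TL'_{aa}\sim W_{p_a}(m_{a-1},I)$.

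Now diagonalise the diagonal blocks of $L$ and $L'$ by singular value decompositions. The resulting matrices have the same law. Thus $H^{-1}$ and $Z^TZ$ agree in law up to conjugation by a block diagonal orthogonal matrix. Such matrices commute with every $D_j$ and preserve the law of $x$. We may therefore assume that
$$
H^{-1}=Z^TZ,\qquad\text{so that}\qquad \|ZHu\|^2=u^THu .
$$

Write $g_i=g_a$ for a column $i$ in block $a$, and $t_j=t_c$ for a row $j$ in block $c$. Let $g$ and $t$ be the corresponding diagonal matrices. Define the $h\times p$ matrix $P$ by $P_{ji}=t_jg_i$ where $Z_{ji}$ is random, and $P_{ji}=0$ elsewhere. Its rank is at most $J$.

Let $\sigma$ and $\sigma'$ be the diagonal matrices of column and row sums of $P$, and let $s$ be the sum of all its entries. Definition (1) gives
$$
gD=I-\sigma,\qquad t=I-\sigma'. \tag{S.3}
$$

### D.3 A norm bound

**Lemma 3.** *There is $\theta<1$ such that, if $\eta$ is small enough, $\|P\|\le\theta$ for all $\alpha=\alpha(z)$ with $|z|=1$. Both $\theta$ and the threshold for $\eta$ depend only on $\gamma$ and $\rho$.*

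*Proof.* These $\alpha$ form a compact subset of $\Omega\setminus\{0\}$. Put $\lambda=\operatorname{Re}\alpha+1/2$ and $\mu=|\alpha|^2/\theta_0^2$, where $\theta_0<1$ is close to one. Let $V$ solve
$$
V'=\mathcal Q(V)=2V^2-2\lambda V+\mu,\qquad V(0)=0 .
$$
We claim that $0<V\le1$ on $(0,\tau_J]$. The solution is increasing, since $\mathcal Q(0)>0$.

For the ellipse, $0<\lambda<2$ and $\mathcal Q(\lambda/2)=\mu-\lambda^2/2<0$, so $V$ stays below $\lambda/2$. For the disc, $\int_0^1\mathcal Q$ tends to $|\alpha-1/2|^2-1/12<1/\Lambda$ as $\theta_0\to1$. If $V$ reaches one, then $\mathcal Q>0$ on $[0,1]$. By Jensen's inequality the time taken is $\int_0^1dV/\mathcal Q\ge1/\int_0^1\mathcal Q>\Lambda$. This proves the claim.

Let $\phi$ be a bounded function, and let $U'=\phi-\lambda U$ with $U(0)=0$. Then
$$
(\mu U^2/V)'=\phi^2-2\mu U^2-(\phi-\mu U/V)^2 .
$$
Since $U^2/V\to0$ at zero, integration gives
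$$
|\alpha|^2\{2\|U\|^2+U(\tau_J)^2\}\le\theta_0^2\|\phi\|^2, \tag{S.4}
$$
with norms in $L^2(0,\tau_J)$.

Now let $f\in\mathbb R^p$ be nonnegative, with mean $f_a$ on block $a$. Put $\phi(\tau)=\sqrt k\,e^{-\tau/2}f_a$ on $(\tau_{a-1},\tau_a]$. Then $\|\phi\|^2=\sum_ap_af_a^2\le\|f\|^2$. Write $|P|$ for the entrywise modulus. For a row $j$ in block $c$,
$$
(|P|f)_j=\sum_{a\le c}|e^{-\alpha\tau_c}|\,|e^{\alpha\tau_a}-e^{\alpha\tau_{a-1}}|\,f_a\le\frac{|\alpha|\,U(\tau_c)}{\sqrt{m_c}} .
$$
Recall that $n_c=p_c+p_{c+1}$ for $c<J$ and $n_J=p_J+m_J$. Also $p_c/m_c\le e^\eta(\tau_c-\tau_{c-1})$. The sum $\sum_c(n_c/m_c)U(\tau_c)^2$ is therefore at most $U(\tau_J)^2$ plus $e^\eta$ times the left and right Riemann sums of $U^2$. Each Riemann sum is at most $(\|U\|+\eta\|U'\|)^2$.

By (S.4), $|\alpha|\|U\|\le\|\phi\|$ and $|\alpha|\|U'\|\le(|\alpha|+|\lambda|)\|\phi\|$. Applying (S.4) once more gives $\||P|f\|^2\le(\theta_0^2+C\eta)\|f\|^2$. Finally, $\|P\|\le\||P|\|$. ∎

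### D.4 A second moment bound

Choose any square roots of the entries of $g$ and $t$, and put
$$
Y=t^{1/2}Zg^{1/2},\qquad M=\begin{pmatrix}I-\sigma&Y^T\\-Y&I-\sigma'\end{pmatrix}.
$$
Let $(\operatorname{adj}M)_{21}$ be the lower left block of the adjugate.

**Lemma 4.** *If $\|P\|\le\theta<1$, then*
$$
E|e^s\det M|^2\le(1-\theta)^{-6J},\qquad E\|e^s(\operatorname{adj}M)_{21}\|_F^2\le6e^2J\sqrt{hp}\,(1-\theta)^{-6J-1}.
$$

*Proof.* We use Berezin integrals over anticommuting variables. For these,
$$
\int e^{\bar\psi^TM\psi}=\det M,\qquad \int\psi_j\bar\psi_i\,e^{\bar\psi^TM\psi}=\pm(\operatorname{adj}M)_{ji}.
$$
Use a second set $\psi',\bar\psi'$ for the complex conjugate of $M$. For each index $v$ of $M$, put $\nu_v=\bar\psi_v\psi_v$ and $\nu_v'=\bar\psi_v'\psi_v'$. We use $i$ for indices belonging to columns of $Z$ and $j$ for those belonging to rows.

*Averaging over $Z$.* With $a=t_j^{1/2}g_i^{1/2}$, the coefficient of $Z_{ji}$ in the combined exponent is
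$$
a(\bar\psi_i\psi_j+\psi_i\bar\psi_j)+\bar a(\bar\psi_i'\psi_j'+\psi_i'\bar\psi_j').
$$
Averaging replaces this term by half the square of the coefficient, which is a sum of six products. Two of them are $P_{ji}\nu_i\nu_j$ and $\bar P_{ji}\nu_i'\nu_j'$. The other four have the form $\pm|P_{ji}|\,\omega_i\,\omega_j^*$. Here $\omega$ and $\omega^*$ each run once through the mixed monomials $\bar\psi\bar\psi'$, $\psi\psi'$, $\bar\psi\psi'$ and $\psi\bar\psi'$.

The diagonal of $M$ and the factor $e^s$ combine with the first product as
$$
s+\sum_i(1-\sigma_i)\nu_i+\sum_j(1-\sigma_j')\nu_j+\sum_{j,i}P_{ji}\nu_i\nu_j=\sum_v\nu_v+\sum_{j,i}P_{ji}(\nu_i-1)(\nu_j-1).
$$
The same holds for the primed variables. The exponent is thus $\sum_v(\nu_v+\nu_v')$ plus six bilinear forms in commuting elements. Their matrices are $P$, $\bar P$ and four copies of $\pm|P|$. They differ by diagonal unitary factors, so they share the singular values $\lambda_1,\dots,\lambda_J\le\theta$.

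*Decoupling.* Consider a form $\mathbf v^TB\mathbf u$ with singular value decomposition $B=\sum_l\lambda_l\,\mathbf p_l\mathbf q_l^T$. For independent standard complex normal variables $w_l$,
$$
\exp(\mathbf v^TB\mathbf u)=E\exp\Big\{\sum_l\lambda_l^{1/2}(w_l\,\mathbf q_l^T\mathbf u+\bar w_l\,\mathbf p_l^T\mathbf v)\Big\}.
$$
Apply this independently to the six forms. Each index $v$ receives a random vector of coefficients $\Phi_v=(\phi,\phi',\phi_1,\dots,\phi_4)$. The quantity $\mathcal N=\frac12\sum_v\|\Phi_v\|^2$ is a sum of six independent copies of $\sum_l\lambda_l|w_l|^2$. Hence
$$
Ee^{\mathcal N}=\prod_l(1-\lambda_l)^{-6}\le(1-\theta)^{-6J},\qquad E\,\mathcal Ne^{\mathcal N}\le6J(1-\theta)^{-6J-1}. \tag{S.5}
$$

*Integrating.* The Berezin integral now factorises over $v$. The factor for one index is
$$
e^{-\phi-\phi'}\{(1+\phi)(1+\phi')\pm\phi_1\phi_2\pm\phi_3\phi_4\}.
$$
Using $|ab|\le(|a|^2+|b|^2)/2$ and then $1+u\le e^u$, its modulus is at most
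$$
e^{-\operatorname{Re}(\phi+\phi')}\{1+\operatorname{Re}(\phi+\phi')+\tfrac12\|\Phi_v\|^2\}\le e^{\|\Phi_v\|^2/2}.
$$
The product is at most $e^{\mathcal N}$, which gives the first bound.

For $|(\operatorname{adj}M)_{ji}|^2$, insert $\psi_j\psi_j'$ at $j$ and $\bar\psi_i\bar\psi_i'$ at $i$. At each of these two indices the factor becomes $\pm e^{-\phi-\phi'}$ times one of $\phi_1,\dots,\phi_4$. Its modulus is at most $\|\Phi_v\|\exp(1+\|\Phi_v\|^2/2)$. Sum over $i$ and $j$, use
$$
\Big(\sum_i\|\Phi_i\|\Big)\Big(\sum_j\|\Phi_j\|\Big)\le\sqrt{hp}\;\mathcal N,
$$
and apply (S.5). ∎

### D.5 Extrapolation

Define
$$
N(z)=\begin{pmatrix}I-\sigma&gZ^T\\-tZ&I-\sigma'\end{pmatrix},\qquad q(z)=e^s\det N,\qquad F(z)=e^s(\operatorname{adj}N)_{21}\,gx .
$$
These functions are entire in $\alpha$. They are therefore analytic near the closed unit disc in $z$, and their Taylor coefficients are real. At $z_0=\sqrt\rho$ we have $\alpha=0$ and $g=0$, so
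$$
q(z_0)=1,\qquad F(z_0)=0. \tag{S.6}
$$

By (S.3),
$$
N=\begin{pmatrix}g&0\\0&t\end{pmatrix}\begin{pmatrix}D&Z^T\\-Z&I\end{pmatrix}.
$$
Near $z=0$ this gives $F=qZf$, where $f=(H^{-1}+D)^{-1}x$. Put $u=Df$, so that $f=H(x-u)$. Comparing coefficients shows that the Taylor coefficients of $f$ and $u$ are the vectors $f_j$ and $u_j$ of Algorithm 1.

Write $q_{<r}$ and $F_{<r}$ for the Taylor polynomials of degree $r-1$. Since $F=ZH\,q\,(x-u)$,
$$
F_{<r}(z_0)=ZH\{q_{<r}(z_0)\,x-w\}
$$
for some real $w$ in the span of $u_1,\dots,u_{r-1}$. Step 4 of the algorithm does at least as well as $w/q_{<r}(z_0)$. Hence
$$
\|X(\hat\beta-\beta_F)\|^2\le\frac{\|F_{<r}(z_0)\|^2}{q_{<r}(z_0)^2}. \tag{S.7}
$$

Except at finitely many points of the unit circle, $g$ is invertible. There $N$ is conjugate to $M$ by $\operatorname{diag}(g,t)^{1/2}$, so
$$
q=e^s\det M,\qquad F=e^s\,t^{1/2}(\operatorname{adj}M)_{21}\,g^{1/2}x .
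$$
The mean value inequality gives $|g_i|\le|\alpha|e^{(1+|\alpha|)\tau_J}/k$, and $|t_j|\le e^{|\alpha|\tau_J}$. Also $\sqrt{hp}\le2k$ and $J\le C(1+\tau_J)$. Lemmas 3 and 4 and the independence of $x$ now give, on the unit circle,
$$
E|q(z)|^2\le\mathcal C,\qquad E\|F(z)\|^2\le\mathcal C\,RSS_F,\qquad \mathcal C=Ce^{C\tau_J}.
$$

By (S.6), $F_{<r}(z_0)$ and $q_{<r}(z_0)-1$ are the negatives of the tails of the two Taylor series. The Cauchy-Schwarz inequality and Parseval's identity give
$$
E\|F_{<r}(z_0)\|^2\le\frac{\mathcal C\rho^r}{1-\rho}\,RSS_F,\qquad E\{q_{<r}(z_0)-1\}^2\le\frac{\mathcal C\rho^r}{1-\rho}.
$$
If $RSS_F=0$, then $x=0$ and there is nothing to prove. Otherwise, apply Markov's inequality to the events $|q_{<r}(z_0)-1|>1/2$ and $\|F_{<r}(z_0)\|^2>\epsilon RSS_F/4$. By (S.7), the failure probability is at most $8\,\mathcal C\rho^r/\{(1-\rho)\epsilon\}$. Since $e^{\tau_J}=k/(k-p)$, this is the stated bound. ∎

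## E Proof of Theorem 5 (optimal number of passes)

*Upper bound.* With $p$ passes we obtain $X^TX$ and $X^Ty$, so $r^*\le p$.

If $k\ge2p$, Theorem 2 gives $E\Delta(\beta_r)\le(p/k)^{r+1}$. Markov's inequality then shows that $O\{1+\log(1/\epsilon)/\log(k/p)\}$ passes suffice.

If $k<2p$, eliminate $p_0$ covariates as in Section 5.2 and apply Theorem 4 with $\gamma=1$ and $\rho=0.95$. This takes $(p-k)_++O\{\log(p/\epsilon)\}$ passes, and $\log(p/\epsilon)\le2\log(1/\epsilon)$.

*Lower bound.* Theorem 3(iii) gives $r^*\ge p-k$. Suppose that $r=r^*\le p/2$, since otherwise there is nothing more to prove. Each factor $B_j$ of $\Pi(k+p,r)$ satisfies
$$
E\log(1/B_j)\le\log E(1/B_j)=\log\left(1+\frac{k+1+2j}{p-j-2}\right)\le3\log(2+k/p).
$$
Theorem 3(i) with $\delta=1/6$ and Markov's inequality give
$$
\frac12\le P\{\Pi(k+p,r)\le\epsilon\}\le\frac{3(r+1)\log(2+k/p)}{\log(1/\epsilon)} .
$$
Hence $r+1\ge\log(1/\epsilon)/\{6\log(2+k/p)\}$. ∎
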